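# Lower bounds and sharp exponents for power-scaled greedy quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weight-optimal kernel quadrature on a bounded Lipschitz domain, with nodes chosen by a $\beta$-greedy rule, $0<\beta<1$. This family contains the power scaled residual ($f\cdot P$) rule. For the Matérn kernel of Sobolev order $\tau$, the optimal rate $n^{-\tau/d}$ holds for all $L_q$-continuous functionals if and only if $q$ does not exceed an explicit threshold. Beyond it, a density with one power singularity forces an explicit slower rate, which can be slower than $n^{-1/2}$.

We prove the matching upper bound when the functional is supported away from the boundary, and for arbitrary supports when $\tau-d/2\ge d(d-1)/5$. We also determine the worst exponent among all kernels with an equivalent native norm. Beyond the threshold it is strictly smaller.

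## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, let $K$ be a strictly positive definite kernel on $\Omega$ with native space $\mathcal H$, and let $L\in\mathcal H'$ have Riesz representer $v_L$. The quadrature rule $Q_{X,L}$ with nodes $X$ and optimal weights has worst-case error
$$\sup_{\|f\|_{\mathcal H}\le1}|L(f)-Q_{X,L}(f)|=\|v_L-\Pi_Xv_L\|_{\mathcal H},$$
where $\Pi_X$ is kernel interpolation on $X$. Santin, Karvonen and Haasdonk [11] studied the choice of $X$ for functionals such that, for some $1\le q\le\infty$,
$$|L(f)|\le c_L\|f\|_{L_q(\Omega)}\quad\text{for all }f\in\mathcal H.\tag{1}$$
They proved the rate $n^{-1/2}$ for the $f$-greedy and $f/P$-greedy selections. They also noted that their argument breaks down for the power scaled residual rule of [5], which maximizes the product of the residual and the power function $P_X$. Separately, they ran experiments with the densities $|x-x_c|^{-\alpha}$.

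We show that these densities are extremal for the power scaled rule, and that the bound $n^{-1/2}$ is false for it in general. We treat all the $\beta$-greedy rules of [15] with $0<\beta<1$. They maximize $|v_L-\Pi_Xv_L|^\beta P_X^{1-\beta}$, so the rule of [5] is $\beta=1/2$.

Suppose that $\mathcal H$ is norm equivalent to $W_2^\tau(\Omega)$ with $\tau>d/2$, in which case we call $K$ a *Sobolev kernel*. Set
$$s:=\tau-\frac d2,\qquad \kappa:=s\,\frac{1-\beta}{\beta},\qquad q_*:=2+\frac{2\tau}{\kappa},\qquad \sigma:=s+\frac dq,\tag{2}$$
$$\rho_M(q):=\frac\sigma d\cdot\frac{2\tau+\kappa}{s+\kappa+\sigma},\qquad \rho_S(q):=\frac\sigma d\cdot\frac{\tau+\kappa}{s+\kappa}.\tag{3}$$
Both exponents equal $\tau/d$ at $q=q_*$, and $\rho_S<\rho_M<\tau/d$ for $q>q_*$. We prove three kinds of results on the error $e_n$ after $n$ steps.

First, for the Matérn kernel and $q_*<q<\infty$, the density $|x-x_c|^{-d(1-1/q)}$ gives $e_n\ge cn^{-\rho_M(q)}$ for every $n$ and every run of the algorithm (Theorem 14).

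Second, for the same kernel and $q_*<q\le\infty$, every functional satisfying (1) has $e_n\le Cn^{-\rho_M(q)}$, provided that its support avoids $\partial\Omega$ or that $s\ge d(d-1)/5$ (Theorem 12). Under either condition, the sharp exponent for finite measures is thus
$$\rho_M(\infty)=\frac sd+\frac{\beta}{1+\beta}.$$

Third, the native space alone does not determine the exponent. Every Sobolev kernel gives the rate $n^{-\tau/d}$ for $q\le q_*$ and $n^{-\rho_S(q)}$ for $q>q_*$ (Theorem 7). The exponent $\rho_S$ cannot be increased in this class of kernels (Theorem 18).

The closest earlier work is by Karvonen and Santin [8]. For finite measures and $\beta\le1$, their Theorem 9 gives the exponent $s/d+\beta/2=\rho_S(\infty)$. It builds on the analysis of the orthogonal greedy algorithm in [9, 13] and on the uniform norm estimates of [12, 15]. For $\beta\ge1$ and positive doubling measures whose support satisfies a cone condition, their Theorem 23 gives $n^{-\tau/d}$, which no choice of nodes can improve in general [10]. They leave open whether this rate persists for $0<\beta<1$, as their experiments suggest. Our singular densities are doubling, so it does not.

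The main tool is a local bound on the residual that holds for arbitrary nodes and all real $\tau>d/2$. It resembles the Caccioppoli inequalities with tails known for nonlocal equations [3], and its proof adapts the conjugation argument of Combes and Thomas [1]. Related decay estimates for quasi-uniform nodes appear in [6]. We count nodes by a localized form of the determinant argument of [2, 9, 15].

Section 2 fixes the notation, and Section 3 treats general Sobolev kernels. Section 4 proves the local bound, which Section 5 turns into the rate for the Matérn kernel. The lower bounds are in Section 6.

## 2 Kernels and greedy approximation of linear functionals

For $u\ge0$ we equip $H^u(\mathbb R^d)$ with the norm
$$\|f\|_u^2:=(2\pi)^{-d}\int(1+|\omega|^2)^u|\hat f(\omega)|^2\,d\omega .$$
The Matérn kernel $K_\tau$ is the reproducing kernel of $H^\tau(\mathbb R^d)$. Other shape parameters reduce to this one by a dilation of $\Omega$. Throughout, $K$ is a Sobolev kernel, and each $f\in\mathcal H$ is identified with its extension to $\mathbb R^d$ of minimal $\|\cdot\|_\tau$ norm.

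The constants in $\lesssim$ and $\asymp$ may depend on $\Omega$, $L$ and the fixed parameters. They depend on $K$ only through the constants of the norm equivalence. They never depend on the nodes, the iteration index or a variable length scale.

For a finite set $X\subset\Omega$, the power function is
$$P_X(x):=\sup\{|f(x)|:\ \|f\|_{\mathcal H}\le1,\ f|_X=0\}.$$
The residual $r:=v_L-\Pi_Xv_L$ is the orthogonal projection of $v_L$ onto the functions vanishing on $X$. With $e:=\|r\|_{\mathcal H}$ we therefore have
$$|r|\le eP_X,\qquad e^2=L(r),\qquad \langle r,f\rangle_{\mathcal H}=L(f)\ \text{ if } f|_X=0.\tag{4}$$
We write $r_n,e_n,P_n$ when $X=X_n:=\{x_1,\dots,x_n\}$, with $X_0:=\emptyset$.

**Definition 1 ($\beta$-greedy algorithm).** Fix $0<\beta<1$ and a tolerance $0<\vartheta\le1$. Set $\gamma:=(1-\beta)/\beta=\kappa/s$. Given $X_k$, the algorithm selects any $x_{k+1}\in\Omega$ with
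$$|r_k(x_{k+1})|P_k(x_{k+1})^\gamma\ge\vartheta\lambda_k,\qquad \lambda_k:=\max_{\Omega}|r_k|P_k^\gamma.\tag{5}$$

If $\lambda_k=0$, the quadrature is exact and the algorithm stops. We may disregard this case in all upper bounds.

We attach to each step the length $h_k:=P_k(x_{k+1})^{1/s}$. Adding $x_{k+1}$ lowers $e_k^2$ by $r_k(x_{k+1})^2/P_k(x_{k+1})^2$ (see [11, Section 4]). Hence
$$e_k^2-e_{k+1}^2\ge\vartheta^2\lambda_k^2h_k^{-2(s+\kappa)}.\tag{6}$$

By the Hahn–Banach and Riesz theorems, (1) implies that $L(f)=\int_\Omega f\,d\mu$ for a finite signed measure with
$$|\mu|(A)\le c_L|A|^{1/q}\quad\text{for all Borel sets }A\subset\Omega.\tag{7}$$
For $q=\infty$ this means $|\mu|(\Omega)\le c_L$. When $q>q_*$ we will only need the weaker condition (7).

**Example 2 (Singular densities).** Let $x_c$ be an interior point of $\Omega$. Let $U$ be either $\Omega$ or a closed ball centered at $x_c$ in the interior of $\Omega$. For $0<\alpha<d$ set
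$$L_\alpha(f):=\int_Uf(x)|x-x_c|^{-\alpha}\,dx .$$
This functional satisfies (7) with $q=d/(d-\alpha)$, and it satisfies (1) with every larger exponent.

Fix a nonnegative $\psi\in C_c^\infty(B(0,1))$ with $\psi(0)=1$, and put $\psi_{z,h}:=\psi((\cdot-z)/h)$. If $h\le1$ and the balls $B(z_i,h)$ are disjoint, then
$$\Big\|\sum_ic_i\psi_{z_i,h}\Big\|_u\asymp h^{d/2-u}\Big(\sum_ic_i^2\Big)^{1/2},\tag{8}$$
with constants depending only on $d,u,\psi$. For integer $u$ this follows by scaling. Both inequalities extend to all $u\ge0$ by the log-convexity of $u\mapsto\|f\|_u$. In particular, $P_X(x)\gtrsim h^s$ whenever $\operatorname{dist}(x,X)\ge h$ and $h\le1$.

Let $M:=\lfloor\tau\rfloor+1$ and
$$\operatorname{osc}_tf(x):=\inf_{\deg p<M}\ \sup_{B(x,t)}|f-p|.$$
The following estimates are classical (cf. [4]), and we include the short proof.

**Proposition 3 (Local polynomial approximation).** Let $f\in H^\tau(\mathbb R^d)$. For every ball $B(x,t)$ there is a polynomial $p$ of degree less than $M$, depending linearly on $f$, with
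$$\sup_{B(x,t)}|f-p|\lesssim t^s\|f\|_\tau.\tag{9}$$
Moreover,
$$\int_0^\infty\|\operatorname{osc}_tf\|_{L_2(\mathbb R^d)}^2\,t^{-2\tau}\frac{dt}t\lesssim\|f\|_\tau^2.\tag{10}$$

*Proof.* Write $f=f_1+f_2$, where $\hat f_1$ is the restriction of $\hat f$ to $|\omega|\le1/t$. Let $p$ be the Taylor polynomial of $f_1$ at $x$. Then
$$\sup_{B(x,t)}|f-p|\lesssim t^M\sup_{B(x,t)}|\nabla^Mf_1|+\sup_{B(x,t)}|f_2|.$$
The right side is $\lesssim\int\min\{(t|\omega|)^M,1\}|\hat f|$, and the Cauchy–Schwarz inequality gives (9).

Fix $d/2<u<\tau$. The local Sobolev embedding and scaling give $\int\sup_{B(x,t)}|g|^2dx\lesssim\int(1+t^2|\omega|^2)^u|\hat g|^2$. Applying this to $\nabla^Mf_1$ and $f_2$ yields
$$\|\operatorname{osc}_tf\|_{L_2}^2\lesssim\int\min\{(t|\omega|)^{2M},(t|\omega|)^{2u}\}|\hat f|^2\,d\omega .$$
Integration in $t$ proves (10), since $u<\tau<M$. ∎

Finally, local polynomial reproduction [14, Theorem 3.14] has the following consequence. If a finite set $Y\subset\Omega$ has fill distance at most $h\le h_\Omega$, then
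$$|f(x)|\lesssim\max_Y|f|+\operatorname{osc}_{Ch}f(x),\qquad x\in\Omega.\tag{11}$$
The same holds with a closed ball in place of $\Omega$. In that case $h_\Omega$ is proportional to the radius, and the other constants do not depend on the radius.

## 3 Convergence for general Sobolev kernels

We first show that the selection criterion controls the residual. The proof balances two pointwise bounds, in the manner of Hedberg [7].

**Proposition 4 (Interpolation inequality).** For every $k$,
$$\|r_k\|_{L_\infty(\Omega)}\le\lambda_k^\beta e_k^{1-\beta},\qquad \|r_k\|_{L_{q_*}(\Omega)}^{q_*}\lesssim\lambda_k^{q_*-2}e_k^2.\tag{12}$$

*Proof.* We drop the index $k$. Outside $X$ we have $|r|=(|r|P^\gamma)^\beta(|r|/P)^{1-\beta}$, which gives the first bound.

Take a finite subset of $\Omega$ with fill distance at most $t\le1$. Replace each of its points that lies within distance $t$ of $X$ by a nearest node. The new set has fill distance at most $2t$. At each of its points either $r=0$ or $P\gtrsim t^s$, so $|r|\lesssim\lambda t^{-\kappa}$ there. After rescaling $t$, (11) provides constants $C_0,t_0$ with
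$$|r(x)|\le C_0\big(\lambda t^{-\kappa}+\operatorname{osc}_tr(x)\big),\qquad x\in\Omega,\ t\le t_0 .$$
For $r(x)\ne0$ put $t_x:=(2C_0\lambda/|r(x)|)^{1/\kappa}$. If $2t_x\le t_0$, then $\operatorname{osc}_tr(x)\gtrsim|r(x)|$ for $t_x\le t\le2t_x$. Otherwise $t_x\gtrsim1$. In both cases
$$\lambda^{2-q_*}|r(x)|^{q_*}\asymp|r(x)|^2t_x^{-2\tau}\lesssim|r(x)|^2+\int_0^\infty(\operatorname{osc}_tr(x))^2\,t^{-2\tau}\frac{dt}t .$$
Now integrate over $\Omega$ and use (10). ∎

The smallest length that the algorithm has resolved after $n$ steps is measured by
$$\ell_n:=\Big(\min_{k<n}\lambda_k\Big)^{1/(s+\kappa+\sigma)}.$$

**Proposition 5 (Scales of the selected points).** Assume either (1) with $q=q_*$, or (7) with $q>q_*$. Then, for $k<n$ and $h>0$:

a) $e_k\lesssim\lambda_k^{\sigma/(s+\kappa+\sigma)}$ and $e_n\lesssim\ell_n^\sigma$.

b) $\lambda_k/e_k\gtrsim\ell_n^{s+\kappa}$ and $h_k\gtrsim\ell_n$.

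c) $\#\{k<n:h_k\le h\}\lesssim(h/\ell_n)^{2(s+\kappa)}$.

*Proof.* We claim that
$$e_k^2=L(r_k)\lesssim\|r_k\|_{L_{q_*}(\Omega)}^{q_*/q}\|r_k\|_{L_\infty(\Omega)}^{1-q_*/q}.$$
This is immediate for $q=q_*$ and $q=\infty$. In between, (7) and Chebyshev's inequality give $|\mu|(\{|r_k|>y\})\lesssim(\|r_k\|_{L_{q_*}(\Omega)}/y)^{q_*/q}$, and we integrate over $0<y<\|r_k\|_{L_\infty(\Omega)}$.

Since $(1-\beta)q_*-2=\beta d/s$ and $\beta=s/(s+\kappa)$, inserting (12) yields $e_k^2\lesssim\lambda_k^\theta e_k^{1-\theta}$ with $\theta:=\sigma/(s+\kappa)$. This proves a), because $e_k$ is nonincreasing. The first part of b) follows from a). The second follows from $\lambda_k\lesssim e_kh_k^{s+\kappa}$, which is a consequence of (6).

By a), $\lambda_k^2\gtrsim\max\{\ell_n^{2\sigma},e_k^2\}^{1+1/\theta}$. If $h_k\le h$, then (6) gives
$$h^{-2(s+\kappa)}\lesssim\int_{e_{k+1}^2}^{e_k^2}\max\{\ell_n^{2\sigma},y\}^{-1-1/\theta}\,dy .$$
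These intervals do not overlap, and the integral over $(0,\infty)$ is a constant times $\ell_n^{-2(s+\kappa)}$. This proves c). ∎

Steps with large $h_k$ are limited by a packing argument, which does not use the selection rule.

**Proposition 6 (Packing).** Consider $N$ indices $k$ with $h_k\ge h$. Then $N\lesssim h^{-d}$. If the corresponding points $x_{k+1}$ lie in at most $m$ cubes of side $h$, then also
$$N\lesssim m\log\Big(2+\frac1{mh^d}\Big).$$

*Proof.* The last bound increases with $m$, so we may take $m$ to be an integer. Let $\eta_1\ge\dots\ge\eta_N$ be the eigenvalues of the kernel matrix of the $N$ points. Its determinant is the product of the squares of the successive power function values. These values only increase when the other nodes are discarded, so $\prod_i\eta_i\ge h^{2sN}$.

Let $m_0$ be the dimension of the space of polynomials of degree less than $M$. Suppose that $m'$ cubes of side $\delta$ cover the points. By (9), each of the $N$ point evaluations is within $C\delta^s$ of a fixed subspace of $\mathcal H'$ of dimension at most $m_0m'$. Hence $\sum_{i>m_0m'}\eta_i\lesssim N\delta^{2s}$, and
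$$\eta_i\lesssim(N/i)\,\delta^{2s}\quad\text{for } i\ge2m_0m'.$$
Covering all of $\Omega$ gives $\eta_i\lesssim(N/i)\,i^{-2s/d}$. For $i<2m_0$ the same bound follows from the trace. For $i\ge2m_0m$ we may instead subdivide the $m$ given cubes, which contributes an additional factor $(mh^d)^{2s/d}$. Multiplying these bounds and using $N!\ge(N/3)^N$, we find
$$(Nh^d)^N\le C^N\min\{1,mh^d\}^{(N-2m_0m)_+}.$$
Thus $N\le Ch^{-d}$, which also proves the second claim when $mh^d\ge1$. If $mh^d<1$ and $N\ge\max\{2m_0,3C\}\,m$, then
$$3^N\le(N/(Cm))^N\le(mh^d)^{-2m_0m},$$
and we take logarithms. ∎

**Theorem 7 (Convergence rates for Sobolev kernels).** Let $K$ be any Sobolev kernel. If (1) holds with $q\le q_*$, then $e_n\lesssim n^{-\tau/d}$. If (7) holds with $q_*<q\le\infty$, then $e_n\lesssim n^{-\rho_S(q)}$.

*Proof.* In the first case we may assume $q=q_*$. Propositions 5 and 6 give
$$n\le Ch^{-d}+C(h/\ell_n)^{2(s+\kappa)}\quad\text{for all }h>0.$$
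Choosing $h$ with $Ch^{-d}=n/2$ yields $\ell_n\lesssim n^{-(\tau+\kappa)/(d(s+\kappa))}$. The claim follows from $e_n\lesssim\ell_n^\sigma$. ∎

## 4 Localization of the residual

In this section and the next, $K=K_\tau$ and $L$ is integration against a finite signed measure $\mu$ on $\Omega$. The goal is to show that, up to boundary effects, a step with small $h_k$ requires mass of $\mu$ close to the selected point.

Let $X\subset\Omega$ be any finite set, with residual $r$, error $e$ and power function $P$. Put $\lambda:=\max_\Omega|r|P^\gamma$ and $H_X:=\{f\in H^\tau(\mathbb R^d):f|_X=0\}$. On $\mathbb R^d$ the residual is the $K_\tau$-potential of $\mu$ minus a measure on $X$. Hence $\|r\|_\tau=e\lesssim1$ and
$$\langle r,f\rangle_\tau=\int f\,d\mu\quad\text{for all }f\in H_X.\tag{13}$$
We write $a(\omega):=(1+|\omega|^2)^\tau$ and $D(x):=\operatorname{dist}(x,\partial\Omega)$. For $0<R\le1$ we use the weight
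$$\zeta_R(y):=(1+|y|/R)^{-d-2\tau},$$
which satisfies $\zeta_R*\zeta_R\lesssim R^d\zeta_R$.

**Proposition 8 (Off-diagonal decay).** For a fixed Schwartz function $g$, the inverse Fourier transform of $a(\omega)g(R\omega)$ is bounded in modulus by $CR^{-d-2\tau}\zeta_R$. If the supports of $f_1,f_2\in H^\tau(\mathbb R^d)$ are at least a fixed positive distance apart, then
$$|\langle f_1,f_2\rangle_\tau|\lesssim\|f_1\|_{L_1}\|f_2\|_{L_\infty}.\tag{14}$$

*Proof.* Split $a(\omega)g(R\omega)$ by a smooth dyadic partition of unity, indexed by $j\ge0$. The derivatives of order $i$ of the $j$-th piece are $\lesssim2^{j(2\tau-i)}(1+2^jR)^{-N}$ for any $N$. Its inverse transform is thus $\lesssim2^{j(d+2\tau)}(1+2^j(R+|y|))^{-N}$. Summing over $j$ gives $C(R+|y|)^{-d-2\tau}$. For (14), take $g(0)=1$ and let $R\to0$. ∎

We now flatten the symbol at frequencies below $1/R$. Fix a smooth even function $0\le\varphi\le1$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. Set
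$$a_R(\omega):=(1-\varphi(R\omega))\,a(\omega)+5^\tau R^{-2\tau}\varphi(R\omega).$$
Then $a_R\ge a$ and $a_R\asymp(R^{-2}+|\omega|^2)^\tau$. Also $|\partial^{\mathbf j}a_R|\lesssim R^{|\mathbf j|}a_R$ for every multi-index $\mathbf j$. By Proposition 8, $a_R-a=\hat J$ with $|J|\lesssim R^{-d-2\tau}\zeta_R$.

Let $[\cdot,\cdot]$ be the inner product with symbol $a_R$. Let $G_y\in H_X$ satisfy $[f,G_y]=f(y)$ for all $f\in H_X$. The function $G_y(x)$ is real and symmetric in $x,y$. Since $r(x)=[r,G_x]$, (13) gives
$$r(x)=\int G_y(x)\,d\mu(y)+\int G_y(x)\,(J*r)(y)\,dy.\tag{15}$$

**Proposition 9 (Decay for arbitrary nodes).** For every multi-index $\mathbf j$, the function $(\cdot-y)^{\mathbf j}G_y$ belongs to $H_X$ and
$$\|(\cdot-y)^{\mathbf j}G_y\|_\tau\lesssim R^{s+|\mathbf j|},$$
uniformly in $X$, $y$ and $R$.

*Proof.* We work with complex valued functions and use the norm of $[\cdot,\cdot]$ on $H_X$, which dominates $\|\cdot\|_\tau$. First,
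$$[G_y,G_y]\le(2\pi)^{-d}\int a_R^{-1}\lesssim R^{2s}.$$

Let $[\cdot,\cdot]_\xi$ be the inner product with symbol $a_R(\cdot+\xi)$. Define an operator $A_\xi$ on $H_X$ by $[f,g]_\xi=[f,A_\xi g]$. By the bounds on the derivatives of $a_R$, the map $\xi\mapsto a_R(\cdot+\xi)/a_R$ is smooth with values in $L_\infty$. Hence $A_\xi$ is smooth in operator norm, $A_0=I$, and $\|\partial^{\mathbf j}_\xi A_\xi\|\lesssim R^{|\mathbf j|}$ at $\xi=0$. Differentiating $A_\xi A_\xi^{-1}=I$ gives the same bounds for $A_\xi^{-1}$.

Let $E_\xi(x):=\exp(\mathrm i\,\xi\cdot(x-y))$. Multiplication by $E_\xi$ maps $H_X$ onto itself, and $[f,g]_\xi=[E_\xi f,E_\xi g]$. Therefore
$$[f,E_{-\xi}G_y]_\xi=[E_\xi f,G_y]=f(y)\quad\text{for all }f\in H_X,$$
that is, $E_{-\xi}G_y=A_\xi^{-1}G_y$. Differentiating at $\xi=0$ proves the claim, since derivatives in norm are also pointwise derivatives. ∎

The selection rule gives no direct information on $r$ outside $\Omega$. We collect this part in
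$$T_R:=R^{-s-d}\,\zeta_R*(|r|\mathbf 1_{\mathbb R^d\setminus\Omega}).$$
Since $|r|\lesssim e$ on $\mathbb R^d$, we have
$$T_R(x)\lesssim R^{s+d}e\quad\text{for }x\in\Omega\text{ with }D(x)\gtrsim1.\tag{16}$$

**Proposition 10 (Local bound on the residual).** There is $\delta_0>0$ such that, for $0<R\le1$ and $0<\delta\le\delta_0$, the following hold on $\Omega$ with constants independent of $\delta$:
$$R^{-s-d}\zeta_R*|r|\lesssim\delta R^s\zeta_R*|\mu|+\delta^{-\gamma}\lambda R^{-s-\kappa}+T_R,\tag{17}$$
$$|r|\lesssim P\cdot\big(R^s\zeta_R*|\mu|+\lambda R^{-s-\kappa}+T_R\big).\tag{18}$$

*Proof.* Every $f\in H_X$ satisfies $|f|\le P\|f\|_\tau$. Thus Proposition 9 gives $|G_y(x)|\lesssim P(x)R^s\zeta_R(x-y)$. By (15),
$$|r|\lesssim P\,\Phi,\qquad\Phi:=R^s\zeta_R*|\mu|+R^{-s-d}\zeta_R*|r|.$$
We use this bound where $P<\delta R^s$, and the definition of $\lambda$ elsewhere. This gives
$$|r|\lesssim\delta R^s\Phi+\delta^{-\gamma}\lambda R^{-\kappa}\quad\text{on }\Omega .$$
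Since $\zeta_R*\Phi\lesssim R^d\Phi$, convolution yields
$$R^{-s-d}\zeta_R*|r|\lesssim\delta\Phi+\delta^{-\gamma}\lambda R^{-s-\kappa}+T_R .$$
The left side is finite, so for small $\delta$ it absorbs the second term of $\delta\Phi$. This proves (17). Taking $\delta=\delta_0$ and returning to $|r|\lesssim P\Phi$ proves (18). ∎

When $\mu$ is supported in the interior, the residual near the boundary obeys a stronger bound.

**Proposition 11 (The residual near the boundary).** Suppose that $D\ge6\delta$ on $\operatorname{supp}\mu$ for a fixed $\delta>0$, and write $\lambda=t^{2\tau+\kappa}$. Then $|r(x)|\lesssim t^{s+d}P(x)$ for all $x\in\Omega$ with $D(x)<2\delta$.

*Proof.* Since $e\lesssim1$, we may assume that $t>0$ is small. Let $\Omega_j:=\{x\in\Omega:D(x)\ge j\delta\}$. Choose a smooth cutoff $\chi$ that is supported in $\Omega_2$ and equals $1$ on $\Omega_3$. Choose another, $\chi_0$, that is supported in $\Omega_4$ and equals $1$ on $\Omega_5$. Put $\chi_1:=\chi-\chi_0$ and $u:=(1-\chi)r\in H_X$. Since $r=u$ outside $\Omega_2$, it suffices to prove $\|u\|_\tau\lesssim t^{s+d}$.

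We first bound $r$ in $L_1(\Omega)$. Where $P\ge t^s$ we have $|r|\le t^{2\tau}$. Where $P<t^s$, we have $|r|\le t^s\|u\|_\tau$ outside $\Omega_2$. In $\Omega_2$, (16) and (18) with $R=t$ give instead $|r|\lesssim t^{2s}\zeta_t*|\mu|+t^{2\tau}$. Hence
$$\|r\|_{L_1(\Omega)}\lesssim t^{2\tau}+t^s\|u\|_\tau.\tag{19}$$

By (13), $\langle r,u\rangle_\tau=0$. Thus $\|u\|_\tau^2=-\langle\chi_0r,u\rangle_\tau-\langle\chi_1r,u\rangle_\tau$, and (14) gives
$$\|u\|_\tau\lesssim\|r\|_{L_1(\Omega)}+\|\chi_1r\|_\tau.\tag{20}$$

We estimate the last term through (15). Proposition 9 gives $\|\chi_1G_y\|_\tau\lesssim R^s$ for all $y$. If $y\in\operatorname{supp}\mu$ or $y\notin\Omega_1$, then $y$ has distance at least $\delta$ from $\operatorname{supp}\chi_1$. For such $y$ we write $\chi_1G_y=(\chi_1|\cdot-y|^{-2N})(|\cdot-y|^{2N}G_y)$ and obtain
$$\|\chi_1G_y\|_\tau\lesssim R^{2N}(1+|y|)^{-2N}$$
for any integer $N>d$. The bound on $J$ gives
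$$\|J*r\|_{L_\infty}\lesssim R^{-2\tau},\qquad\|J*r\|_{L_1(\Omega_1)}\lesssim R^{-2\tau}\|r\|_{L_1(\Omega)}+\|u\|_\tau .$$
Multiply (15) by $\chi_1$ and apply Minkowski's inequality. Together with (19) and (20), this yields
$$\|u\|_\tau\lesssim R^{2N-2\tau}+R^{-s-d}t^{2\tau}+(R^{-s-d}t^s+R^s)\|u\|_\tau .$$
Choose $R$ by $R^{s+d}=t^{s/2}$ and fix $N$ large. For small $t$ the last term is absorbed, and $\|u\|_\tau\lesssim t^{2\tau-s/2}\le t^{s+d}$. ∎

## 5 Convergence for the Matérn kernel

The proof of Theorem 7 charges each step with small $h_k$ to the decrease of the error. We can now charge most of these steps to the mass of $\mu$, which gives a better count.

**Theorem 12 (Convergence rates for the Matérn kernel).** Let $K=K_\tau$, and let $\mu$ satisfy (7) with $q_*<q\le\infty$. Assume that

a) $\operatorname{supp}\mu\cap\partial\Omega=\emptyset$, or

b) $s\ge d(d-1)/5$.

Then $e_n\lesssim n^{-\rho_M(q)}$ for all $n\ge1$.

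*Proof.* Scaling $L$ does not affect the selection, so we assume $\lambda_0\le1$. Fix $n$, put $\ell:=\ell_n$, and define $t\le1$ by
$$t^{2\tau+\kappa}=\ell^{s+\kappa+\sigma}=\min_{k<n}\lambda_k.\tag{21}$$
Since $e_n\lesssim\ell^\sigma$, it suffices to prove $n\lesssim t^{-d}$. For any fixed $c>0$, Proposition 6 shows that $O(t^{-d})$ steps have $h_k\ge ct$. It remains to count those with $h_k<ct$, where $c$ is small.

Consider such a step, and write $x:=x_{k+1}$ and $h:=h_k$. By (5), $|r_k(x)|/P_k(x)\ge\vartheta\lambda_kh^{-s-\kappa}$. Apply (18) with $R=C_1h$, where the constant $C_1$ is so large that the term $\lambda_kR^{-s-\kappa}$ is absorbed. This is allowed if $c\le1/C_1$, and it gives
$$\lambda_kh^{-s-\kappa}\lesssim h^s(\zeta_h*|\mu|)(x)+T_h(x).$$

To bound $T_h(x)$, we show that $|r_k|\lesssim e_kS^s$ on $B(x,S)$ for every $S\ge h$. This is clear for $S\ge1$. For $S<1$, note that (6) and (12) give $|r_k|\lesssim e_kh^s$ on $\Omega$. The polynomial in (9) is therefore $\lesssim e_kS^s$ on $B(x,S)\cap\Omega$. This set contains a ball of radius $\gtrsim S$, so the polynomial, and hence $r_k$, obeys the same bound on $B(x,S)$.

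Integrating over $|y-x|\ge D(x)$ now gives $T_h(x)\lesssim e_k(1+D(x)/h)^{-s-d}$. Thus every remaining step satisfies at least one of
$$\text{(I)}\quad\lambda_k\lesssim h^{2s+\kappa}(\zeta_h*|\mu|)(x),\qquad\qquad\text{(II)}\quad\lambda_k\lesssim e_kh^{s+\kappa}\big(1+D(x)/h\big)^{-s-d}.$$
We group the steps by the dyadic number $H\le t$ with $H\le h_k<2H$. For each $H$ we use a grid of cubes $Q$ of side $H$.

*Steps of type (I).* We have $\sum_Q\sup_Q\zeta_H*|\mu|\lesssim|\mu|(\Omega)$. By (21), the selected points therefore lie in $O(t^{-d}(H/t)^{2s+\kappa})$ cubes. Proposition 6 bounds their number by
$$Ct^{-d}(H/t)^{2s+\kappa}\log(2t/H).$$
The sum over dyadic $H\le t$ is $O(t^{-d})$.

*Steps of type (II), under assumption a).* Take $\delta$ as in Proposition 11. If $D(x)\ge2\delta$, then (II) gives $\lambda_k\lesssim h^{2\tau+\kappa}$. If $D(x)<2\delta$, Proposition 11 gives $\lambda_kh^{-s-\kappa}\lesssim\lambda_k^{(s+d)/(2\tau+\kappa)}$, which is equivalent to the same inequality. So $h\gtrsim t$ in both cases, and there are $O(t^{-d})$ such steps.

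*Steps of type (II), under assumption b).* Put $N_H:=(H/\ell)^{2(s+\kappa)}$, and define $H_c$ by $N_{H_c}=t^{-d}$. By Proposition 5c), $O(t^{-d})$ steps have $H\le H_c$.

Let $H_c<H\le t$. By (II) and Proposition 5b),
$$1+D(x)/H\lesssim N_H^{1/(2s+2d)}.$$
Since $\partial\Omega$ is Lipschitz, the selected points lie in $O(m_H)$ cubes, where
$$m_H:=H^{1-d}N_H^{1/(2s+2d)}.$$
This expression is monotone in $H$, so it suffices to bound it at the two endpoints. At $H=t$, (21) gives $m_t=t^{-d}\ell^{\sigma/(s+d)}$. For the other endpoint, $\sigma\ge s$ implies $\ell\ge t^{1+d/(2s+\kappa)}$. Moreover,
$$\frac1{2s+\kappa}-\frac1{2s+2\kappa}=\frac{\gamma}{2s(1+\gamma)(2+\gamma)}<\frac1{10s}.$$
Hence $H_c=\ell\,t^{-d/(2s+2\kappa)}\ge t^{1+d/(10s)}$. It follows that $m_{H_c}\le t^{-d'}$ with
$$d':=d-1+\frac{d(d-1)}{10s}+\frac d{2s+2d},$$
and $d'<d$ by assumption b).

Thus $m_H\le t^{-d+\epsilon}$ on $[H_c,t]$ for some fixed $\epsilon>0$. This interval contains $O(\log(2/t))$ dyadic scales. By Proposition 6, each contributes $O(t^{-d+\epsilon}\log(2/t))$ steps. The total is again $O(t^{-d})$. ∎

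## 6 Lower bounds for integration with a singular density

From now on, $L=L_\alpha$ is the functional of Example 2 with
$$q:=\frac d{d-\alpha}>q_*,\qquad\text{so that}\quad\sigma=s+d-\alpha .$$
No finite quadrature rule is exact for $L_\alpha$, so the algorithm never stops. We first show that it leaves a hole of size $\ell_n$ next to the singularity. Fix $0<b_0\le1$ with $\overline{B(x_c,b_0)}\subset U$.

**Proposition 13 (A hole near the singularity).** For every Sobolev kernel there is $\varepsilon>0$ with the following property. If $0<b\le\min\{\ell_n,b_0\}$, then $B(x_c,b)$ contains an open ball of radius $\varepsilon b$ that is disjoint from $X_n$. Moreover, $e_n\asymp\ell_n^\sigma$.

*Proof.* Let $B:=\overline{B(x_c,b)}$. We may assume that $X_n$ meets $B$. Let $x_{k+1}$ be the last node of $X_n$ selected in $B$.

If $X_k\cap B$ had fill distance at most $4\varepsilon b$ in $B$, then (9) and (11) would give $P_k(x_{k+1})\lesssim(\varepsilon b)^s$. For small $\varepsilon$ this contradicts $h_k\gtrsim\ell_n\ge b$. Hence there is $y\in B$ such that $B\cap B(y,4\varepsilon b)$ contains no point of $X_k$. This set contains two disjoint open balls of radius $\varepsilon b$. One of them, say $B(z,\varepsilon b)$, also avoids $x_{k+1}$, and therefore avoids $X_n$.

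Take $b:=\min\{\ell_n,b_0\}$, which is $\asymp\ell_n$ because $\ell_n\le\ell_1\lesssim1$. By (4) and (8),
$$e_n\gtrsim\frac{L_\alpha(\psi_{z,\varepsilon b})}{\|\psi_{z,\varepsilon b}\|_\tau}\gtrsim b^{d-\alpha+s}\asymp\ell_n^\sigma .$$
The reverse inequality is Proposition 5a). ∎

It remains to bound $\lambda_k$ from below. We do this away from the singularity, where the residual keeps the selection criterion large and so delays the refinement near $x_c$.

### 6.1 The Matérn kernel

**Theorem 14 (Lower bound for the Matérn kernel).** Let $K=K_\tau$ and $L=L_\alpha$ with $q=d/(d-\alpha)>q_*$. Every sequence produced by Definition 1 satisfies
$$e_n\gtrsim n^{-\rho_M(q)}\quad\text{for all }n\ge1 .$$
If $U$ is an interior ball, or if $s\ge d(d-1)/5$, then $e_n\asymp n^{-\rho_M(q)}$.

*Proof.* Fix a closed ball $B_1\subset B(x_c,b_0)$ that does not contain $x_c$. For every $k$, it contains a ball $B(z,R)$ that is disjoint from $X_k$, with $R\asymp(k+1)^{-1/d}$. By (13) and Proposition 8 with $g=\hat\psi$,
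$$R^d\lesssim L_\alpha(\psi_{z,R})=\langle r_k,\psi_{z,R}\rangle_\tau\lesssim R^{-2\tau}(\zeta_R*|r_k|)(z).$$
The density is integrable and bounded near $B_1$, so $(\zeta_R*|\mu|)(z)\lesssim R^d$. Now (16) and (17) give
$$R^{s+d}\le C(\delta+e_k)R^{s+d}+C\delta^{-\gamma}\lambda_kR^{-s-\kappa}.$$
Fix $\delta\le\min\{\delta_0,1/(4C)\}$. If $e_k\le1/(4C)$, then $\lambda_k\gtrsim R^{2\tau+\kappa}$. Otherwise $\lambda_k\gtrsim1$ by Proposition 5a). Hence
$$\min_{k<n}\lambda_k\gtrsim n^{-(2\tau+\kappa)/d},$$
and Proposition 13 gives the lower bound. The upper bound is Theorem 12. ∎

**Corollary 15 (Sharpness).** Let $K=K_\tau$. The rate $O(n^{-\tau/d})$ holds for all functionals satisfying (1) if and only if $q\le q_*$. If $q_*<q\le\infty$ and $\rho>\rho_M(q)$, then some nonnegative density supported in the interior of $\Omega$ satisfies (1) and has $n^\rho e_n\to\infty$.

*Proof.* For the second claim, choose $q'\in(q_*,q)$ with $\rho_M(q')<\rho$. Apply Theorem 14 with $\alpha=d(1-1/q')$ and $U$ an interior ball. The choice $\rho=\tau/d$, together with Theorem 7, gives the first claim. ∎

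**Example 16 (Slower than $n^{-1/2}$).** For the power scaled residual rule, $q_*=4+d/s$ and $\rho_M(\infty)=s/d+1/3$. The latter is below $1/2$ when $s<d/6$, for instance for the kernel $\exp(-|x-y|)$ in dimension $d\ge4$. For $\alpha$ close to $d$, the bound $n^{-1/2}$ of [11] then fails for this rule.

**Example 17 (The experiment of [11, Section 7.2]).** Take $U=\Omega=[0,1]^2$ and the quadratic Matérn kernel. Then $s=5/2$ and $\tau=7/2$ (the value $\tau=4$ quoted in [11] corresponds to $d=3$). For $\beta=1/2$, Theorem 7 gives the optimal rate $n^{-7/4}$ when $\alpha<19/12$. Theorem 14 gives
$$e_n\asymp n^{-\frac{19(9-2\alpha)}{4(19-2\alpha)}}\qquad\text{for }\ \frac{19}{12}<\alpha<2 .$$

### 6.2 A kernel with an equivalent norm

The improvement from $\rho_S$ to $\rho_M$ uses the localization of Section 4. It is lost if the kernel couples the singularity to oscillations far away from it.

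**Theorem 18 (Lower bound for Sobolev kernels).** Let $L=L_\alpha$ with $q=d/(d-\alpha)>q_*$. There is a Sobolev kernel of order $\tau$ for which every sequence produced by Definition 1 satisfies $e_n\gtrsim n^{-\rho_S(q)}$ for infinitely many $n$.

*Proof.* We construct functions $u_{ji}$, with $j\ge1$ and $1\le i\le I$, whose Gram matrix in $H^\tau(\mathbb R^d)$ has norm at most a constant $C_B=C_B(d,\tau,\psi)$. We then set
$$K(x,y):=K_\tau(x,y)+\sum_{j,i}u_{ji}(x)u_{ji}(y).$$
The bound on the Gram matrix gives $K_\tau\preceq K\preceq(1+C_B)K_\tau$ in the order of positive definite kernels. So $K$ is a Sobolev kernel, and the number $\varepsilon$ of Proposition 13 can be fixed in advance.

*Construction.* Choose $I$ disjoint balls of equal radius in $B(0,1)$, such that every ball of radius $\varepsilon$ in $B(0,1)$ contains one of them. Choose also disjoint closed cubes $Q_1,\dots,Q_I$ in the interior of $\Omega\setminus\{x_c\}$. Put $A:=(\tau+\kappa)/(s+\kappa)>1$. The condition $q>q_*$ is equivalent to $\sigma A<\tau$. For small constants $c_1,c_2$ and a sequence of small numbers $H_j\downarrow0$, set
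$$b_j:=c_1H_j^A,\qquad n_j:=\lfloor c_2H_j^{-d}\rfloor .$$
Let $\phi_{ji}$ be the bump on the image of the $i$-th ball under $y\mapsto x_c+b_jy$. Let $\Psi_{ji}$ be the sum of the bumps on a maximal family of disjoint balls of radius $H_j$ in $Q_i$. Normalize both in $\|\cdot\|_\tau$, and put
$$u_{ji}:=\phi_{ji}+\Psi_{ji}.$$

By (8), the Gram matrix of $u_{j1},\dots,u_{jI}$ has norm bounded independently of $I$ and $j$. Below, implied constants may depend on $I$ and the cubes, but not on $c_1$, $c_2$ or the sequence $(H_j)$.

Let $g\in\{u_{ji},\Psi_{ji}\}$. By (8), $\|g\|_0\lesssim H_j^\tau$ and $\|g\|_{2\tau}\lesssim b_j^{-\tau}$. Also $|\langle g,g'\rangle_\tau|\le\|g\|_{2\tau}\|g'\|_0$. Once $c_1$ is fixed, we can therefore let $H_j$ decrease so fast that
$$\sum_{j'\ne j}\sum_{i'}|\langle g,u_{j'i'}\rangle_\tau|\le2^{-j}\tag{22}$$
for all such $g$. The Schur test then gives the required constant $C_B$.

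*The lower bound.* Take $j$ large and drop it from the notation. We claim that $\ell_n\ge b$. By Proposition 13 this gives $e_n\gtrsim b^\sigma$, which is of order $n^{-\rho_S(q)}$ for fixed $c_1,c_2$.

Suppose instead that there is a first index $k<n$ with $\lambda_k<b^{s+\kappa+\sigma}$. Then $e_k\lesssim b^\sigma$. Since $k=0$ or $\ell_k\ge b$, Proposition 13 shows that some $\phi_i$ vanishes on $X_k$. The error functional $E:=L-Q_{X_k,L}$ satisfies $|E(f)|\le e_k\|f\|_\tau$, and
$$E(\phi_i)=L(\phi_i)\gtrsim b^\sigma .$$

Split $\Psi_i=\Psi'+\Psi''$, where $\Psi''$ collects the bumps whose balls contain a node. By (8), $\|\Psi''\|_\tau\lesssim c_2^{1/2}$ and $\|\Psi_i\|_{L_\infty}\lesssim H^\tau$. Hence $|E(\Psi')|=|L(\Psi')|\lesssim H^\tau=o(b^\sigma)$ as $j\to\infty$, and
$$|E(\Psi_i)|\lesssim\big(c_2^{1/2}+o(1)\big)b^\sigma .$$

The residual $r_k$ is the restriction to $\Omega$ of
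$$\tilde r:=E^yK_\tau(\cdot,y)+\sum_{j',i'}E(u_{j'i'})\,u_{j'i'},$$
where $E^y$ acts on the variable $y$, and $\|\tilde r\|_\tau\lesssim e_k$. We take the inner product of $\tilde r$ with $\Psi_i$. By (14), $\langle\phi_{i'},\Psi_i\rangle_\tau=o(1)$ for all $i'$, and $\langle\Psi_{i'},\Psi_i\rangle_\tau=o(1)$ for $i'\ne i$. The terms with $j'\ne j$ are controlled by (22). For small $c_2$ we obtain
$$\langle\tilde r,\Psi_i\rangle_\tau=E(\phi_i)+2E(\Psi_i)+o(b^\sigma)\gtrsim b^\sigma .$$

Now split $\tilde r$ by a fixed smooth cutoff that is supported in $\Omega$ and equals $1$ near the cubes. Since $\|\Psi_i\|_{2\tau}\lesssim H^{-\tau}$, (14) gives
$$\langle\tilde r,\Psi_i\rangle_\tau\lesssim H^{-\tau}\|r_k\|_{L_2(\Omega)}+H^\tau e_k .$$
Therefore $\|r_k\|_{L_2(\Omega)}\gtrsim H^\tau b^\sigma$. On the other hand, (12) and $1-2/q_*=\tau/(\tau+\kappa)$ give
$$\|r_k\|_{L_2(\Omega)}\lesssim\lambda_k^{1-2/q_*}e_k^{2/q_*}\lesssim b^{\sigma+\tau/A}=c_1^{\tau/A}H^\tau b^\sigma .$$
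For small $c_1$ this is a contradiction. ∎

As in Corollary 15, it follows that the exponent in Theorem 7 cannot be increased for any $q_*<q\le\infty$. In particular, the exponent $s/d+\beta/2$ of [8] is sharp for the class of all Sobolev kernels.

## 7 Future work

Two cases remain open for the Matérn kernel. If $s<d(d-1)/5$ and the support of $\mu$ reaches the boundary, our results only place the worst-case exponent between $\rho_S(q)$ and $\rho_M(q)$. We do not know whether it depends on the shape of $\Omega$. For the critical singularity $\alpha=d(1-1/q_*)$, Theorem 7 gives every exponent below $\tau/d$, but we have not determined whether a logarithmic factor is lost.
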